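\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Density Sampling as Optimal Vector Quantization:\\ The Conway--Sloane Conjecture in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vector Quantization (VQ) can place prototypes by minimizing their distance to the data, or by making them follow a density. For large codebooks in dimension $d$, the best possible squared error is governed by Zador's constant $G_d$, which is unknown for $d\ge3$. Independent sampling of the prototypes achieves an explicit constant $Z_d$. The classical sphere bound leaves open whether sampling needs about $53\%$ more prototypes than an optimal quantizer in high dimensions. We show that this overhead vanishes:
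\[
G_d=Z_d\bigl(1-o(d^{-2}\log^2d)\bigr).
\]
The estimate is sharp enough to prove the lower bound conjectured by Conway and Sloane in 1985 in all sufficiently large dimensions. Conversely, we show that every nearly optimal codebook for uniform data has a nearly flat kernel density estimate. For uniform data on the unit sphere, we prove that $k$ random data points are asymptotically as good as any $k$ prototypes, at every rate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Vector Quantization (VQ) replaces each data vector by the nearest of $k$ prototypes \cite{gersho,graf}. Distance-based methods, such as $k$-means and $k$-medoids, arrange the prototypes jointly so that the resulting error is small. Density-based methods ask only that the prototypes be distributed correctly, as measured for instance by a Kernel Density Estimate (KDE). In hard VQ, the prototypes must also be data points.

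Gerlach, M\"ucke and Bauckhage \cite{gmb} showed that, for normalized kernels, a quadratic binary objective for density matching is a special case of a quadratic binary surrogate for $k$-medoids. Their identity relates two objective functions. Behind it lies a question about the quantization error itself: how much can a careful arrangement of prototypes gain over merely getting their density right?

Zador \cite{zador} gave this question a precise form. As $k\to\infty$, the optimal error in $\R^d$ is proportional to a constant $G_d$. Independent prototypes from a suitable density achieve an explicit constant $Z_d$, and comparing each cell with a ball gives the sphere bound $L_d$:
\begin{equation}\label{eq:classical}
L_d:=\frac{1}{(d+2)\,\Omega_d^{2/d}}\ \le\ G_d\ \le\ Z_d:=\frac{\Gamma(1+2/d)}{d\,\Omega_d^{2/d}}\;.
\end{equation}
Here $\Omega_d$ is the volume of the unit ball. The error scales as $k^{-2/d}$, so sampling needs $(Z_d/G_d)^{d/2}$ times as many prototypes as an optimal quantizer. For large $d$, \eqref{eq:classical} only places this factor between $1$ and $e^{1-\gamma}\approx1.526$, where $\gamma$ is Euler's constant. Conway and Sloane \cite{cs} conjectured a stronger bound $G_d\ge C_d$, derived from a hypothetical tiling of space by regular simplices. It has since served as the standard benchmark for quantizer design \cite{splag,agrell}.

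We answer the question in high dimensions, with three results:
\begin{itemize}
\item We prove $(Z_d/G_d)^{d/2}=1+o(d^{-1}\log^2d)$, so sampling is asymptotically optimal even in terms of codebook size (Theorem~\ref{thm:main}). In the other direction, nearly optimal error forces density matching (Corollary~\ref{cor:flat}).
\item We prove the Conway--Sloane conjecture, with strict inequality, for all sufficiently large $d$ (Corollary~\ref{cor:cs}).
\item For uniform data on the unit sphere, we prove that random data points are asymptotically optimal prototypes as $k,d\to\infty$, with no relation assumed between $k$ and $d$ (Theorem~\ref{thm:sphere}).
\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:background} sets up the two kinds of VQ. The results are proved in Section~\ref{sec:main} and interpreted in Section~\ref{sec:discussion}. Section~\ref{sec:conclusion} concludes.

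\section{Related Work}
\label{sec:related}

The constant $G_d$ is known for $d=1$ and, by the work of Fejes T\'oth \cite{toth}, for $d=2$. Both sides of \eqref{eq:classical} tend to $1/(2\pi e)$. Lattices attain this limit \cite{zamir}, and Ordentlich \cite{ordentlich} showed that random lattices come within a factor $1+O(1/d)$ of $L_d$. These are upper bounds. We know of no earlier lower bound that improves the limiting factor $e^{1-\gamma}$.

The closest work is that of Hoehner and Kur \cite{hk}, who asked whether random caps give asymptotically optimal partial coverings of the sphere. They used \v Sid\'ak's inequality \cite{sidak} to prove this for antipodal families with a subexponential bound on the number of caps. The idea of bounding coverage by a Gaussian correlation inequality comes from their paper. We apply such an inequality to a small perturbation of each data point, which removes the restriction on the number of prototypes.

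Correlation inequalities without symmetry were proved by Szarek and Werner \cite{sw} and by Nakamura and Tsuji \cite{nt}. Mulgund \cite{mulgund} combined an inequality of this kind with exponential tilting in his work on the weak simplex conjecture. The product bound in our Proposition~\ref{prop:sidak} belongs to this line of results, and we claim no novelty for it. We give a direct proof because we need an explicit remainder term.

Two other lines of work address different questions. For worst-case finite data sets, the focus is on efficient approximation of the distance objective \cite{byrka,openai}. For density matching, error rates in maximum mean discrepancy are studied in \cite{colasanto}.

\section{Background}
\label{sec:background}

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $Q=1-\Phi$. The standard Gaussian measure on $\R^d$ is $\gamma_d$, and $g$ is a vector with this law. Logarithms are natural. Unless stated otherwise, limits are taken as $d\to\infty$.

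\subsection{Distance-Based VQ}

For $X$ with density $p$ on $\R^d$, let $D_k(p)=\inf_{|\W|\le k}\E\dist(X,\W)^2$. If $X$ has a finite moment of order greater than two, Zador's theorem \cite[Thm.~6.2]{graf} states that
\begin{equation}\label{eq:zador}
\lim_{k\to\infty}k^{2/d}D_k(p)=d\,G_d\,\|p\|_{d/(d+2)}\;,\qquad d\,G_d=\inf_k k^{2/d}D_k\bigl(\mathbf 1_{[0,1]^d}\bigr)\;.
\end{equation}

Take $k$ prototypes for the unit cube, scale by $(k\Omega_d)^{1/d}$, and extend periodically, keeping multiplicities. We call the result a \emph{normalized codebook} $\W$. Let $Y$ be uniform on the period cube and put $D(\W)=\E\dist(Y,\W)^2$. Periodic extension cannot increase the error, so
\begin{equation}\label{eq:reduction}
\frac{G_d}{Z_d}\ \ge\ \inf_{\W}\frac{D(\W)}{\Gamma(1+2/d)}\;.
\end{equation}
The normalization means that a ball of radius $r$ around $Y$ contains $r^d$ prototypes on average. Call $\ell_w(y)=d\log|y-w|$ the \emph{level} of $w$ at $y$. For every function $F\ge0$ we then have
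\begin{equation}\label{eq:campbell}
\E\sum_{w\in\W}F(\ell_w(Y))=\int_\R F(\ell)\,e^\ell\,d\ell\;.
\end{equation}

\subsection{Density-Based VQ}

Let $p$ be continuous and positive on a closed cube and zero outside it. Draw $\W_k$ as $k$ independent points with density proportional to $p^{d/(d+2)}$. Then \cite{zador}, \cite[Sec.~9]{graf}
\begin{equation}\label{eq:random}
\lim_{k\to\infty}k^{2/d}\,\E\dist(X,\W_k)^2=d\,Z_d\,\|p\|_{d/(d+2)}\;.
\end{equation}
This is a hard VQ method: one can accept each incoming data point $x$ with probability proportional to $p(x)^{-2/(d+2)}$.

We also need a particular KDE of a normalized codebook. Fix $v>0$, and let $T^2$ be a fixed positive multiple of $\log d$. Define
\begin{equation}\label{eq:kde}
\zeta(\ell)=\frac{\ell-\log v}{T}+\frac T2\;,\qquad q(\ell)=Q(\zeta(\ell))\;,\qquad N(y)=\sum_{w\in\W}q(\ell_w(y))\;.
\end{equation}
We call $q(\ell_w(y))$ the \emph{weight} of $w$ at $y$. In the variable $\zeta$, the measure $v^{-1}q(\ell)e^\ell d\ell$ has density $Te^{T\zeta-T^2/2}Q(\zeta)$. This is the law of a $\mathcal N(T,1)$ variable minus an independent exponential variable of mean $1/T$.

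Say that $\ell$ lies in the \emph{bulk} if $|\zeta(\ell)-T|\le\sqrt T$. Bulk levels are $O(\log d)$. From \eqref{eq:campbell} and $Q(z)\sim\varphi(z)/z$ we get:
\begin{itemize}
\item[(K1)] $\E\sum_w q(\ell_w(Y)+a)=ve^{-a}$ for all real $a$. In particular, $\E N(Y)=v$.
\item[(K2)] The expected total weight at $Y$ outside the bulk tends to zero.
\item[(K3)] $q(\ell+a)=(1+o(1))e^{-a}q(\ell)$, uniformly for $\ell$ in the bulk and bounded $a$.
\end{itemize}

\subsection{The Conway--Sloane Bound}

Let $H_n$ be the $n$-th harmonic number. Let $\omega_d$ be the solid angle at a vertex of the regular $d$-simplex, as a fraction of the full sphere. The conjecture of \cite{cs} is that $G_d\ge C_d$, where
\begin{equation}\label{eq:cs}
C_d=\frac{d+3-2H_{d+2}}{d(d+1)}\Bigl(\sqrt{d+1}\;d!\;\omega_d\Bigr)^{2/d}.
\end{equation}
It is usually written in terms of the Schl\"afli function value $2^d\omega_d/d!$.

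\section{Relationship between Error and Density}
\label{sec:main}

After a Gaussian perturbation of the data point, being far from all prototypes becomes an intersection of half-spaces. We first bound the probability of such an intersection. We then show that the remainder in this bound repays the leading loss caused by the perturbation.

\subsection{A One-Sided Correlation Inequality}

Let $m=\varphi/\Phi$. A standard normal variable conditioned to lie below $s$ has mean $-m(s)$ and variance $1-m(s)(s+m(s))$. This variance lies in $(0,1)$ and tends to $0$ as $s\to-\infty$. Hence $z=s+m(s)$ is an increasing diffeomorphism from $\R$ onto $(0,\infty)$, with $dz/ds=1-mz$. Define
\[
f(z)=-\log\Phi(s)-\tfrac12m(s)^2\quad(z>0),\qquad f(z)=\infty\quad(z\le0).
\]
Since $dm/ds=-mz$, we get $f'=-m$ and $f''=mz/(1-mz)$. Thus $f$ is convex and decreases from $\infty$ to $0$ on $(0,\infty)$. With $\psi(a)=a/(1+a)$, it satisfies
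\begin{equation}\label{eq:ode}
\psi(f''(z))=-zf'(z)\;.
\end{equation}
As $z\to\infty$ we have $z-s=m\sim\varphi(z)$, and therefore
\begin{equation}\label{eq:fasym}
f(z)=Q(z)\bigl(1+O(z\varphi(z))\bigr)\;,\qquad f''(z)\sim z^2Q(z)\;.
\end{equation}

Take finitely many unit vectors $u_i$ and numbers $z_i>0$, and let $K=\{x:\ip{u_i}{x}<z_i\text{ for all }i\}$. For $\tau\in(0,1]$ put
\[
\Psi(\tau,x)=\sum_i f\Bigl(\frac{z_i-\ip{u_i}{x}}{\sqrt\tau}\Bigr),\qquad
\Theta(\tau,y)=\min_x\Bigl[\Psi(\tau,x)+\frac{|x-y|^2}{2\tau}\Bigr].
\]
The minimizer $x^*=x^*(\tau,y)$ is unique and lies in $K$. Define
\[
a_i=f''\Bigl(\frac{z_i-\ip{u_i}{x^*}}{\sqrt\tau}\Bigr),\qquad A=\sum_ia_iu_iu_i^\top,\qquad S(\tau,y)=\sum_i\psi(a_i)-\tr\psi(A)\;.
\]

\begin{proposition}\label{prop:sidak}
We have $S\ge0$. More precisely, let $I$ be any set of indices, and put $\alpha^2=\sum_{i\in I}a_i^2$ and $\beta^2=\sum_{i\ne j\in I}a_ia_j\ip{u_i}{u_j}^2$, where the second sum runs over ordered pairs. Then
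\begin{equation}\label{eq:slack}
S\ \ge\ \frac{\beta^2}{(1+\alpha)^2(1+\alpha+\beta)}\;.
\end{equation}
For a standard Brownian motion $(B_r)$ in $\R^d$,
\begin{align}
\gamma_d(K)&\ge\E\,e^{-\Theta(\tau,B_{1-\tau})}\qquad\text{for every }\tau\in(0,1],\label{eq:sub}\\
\gamma_d(K)&\ge e^{-\sum_if(z_i)}+\int_0^1\E\bigl[(e^{-\Theta}S)(\tau,B_{1-\tau})\bigr]\frac{d\tau}{2\tau}\;.\label{eq:duhamel}
\end{align}
\end{proposition}

\begin{proof}
Let $A_i=A-a_iu_iu_i^\top$ and $c_i=u_i^\top(\mathrm{Id}+A_i)^{-1}u_i\in(0,1]$. The Sherman--Morrison formula gives
\[
\tr\psi(A)=\sum_ia_i\,u_i^\top(\mathrm{Id}+A)^{-1}u_i=\sum_i\frac{a_ic_i}{1+a_ic_i}\;,
\]
and hence
\[
S=\sum_i\frac{a_i(1-c_i)}{(1+a_i)(1+a_ic_i)}\ \ge\ \sum_i\frac{a_i\,u_i^\top\psi(A_i)u_i}{(1+a_i)^2}\;.
\]
All terms are nonnegative, and we keep those with $i\in I$. The matrix $A_i'=\sum_{j\in I\setminus\{i\}}a_ju_ju_j^\top$ satisfies $A_i'\preceq A_i$ and has Frobenius norm at most $\alpha+\beta$. Since $\psi$ is operator monotone, $\psi(A_i)\succeq\psi(A_i')\succeq A_i'/(1+\alpha+\beta)$. Together with $a_i\le\alpha$, this gives \eqref{eq:slack}.

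The minimizer solves $y=x^*+\tau\nabla\Psi(\tau,x^*)$, and $\tau\nabla^2\Psi(\tau,x^*)=A$. By the implicit function theorem, $x^*$ is smooth, with derivative $(\mathrm{Id}+A)^{-1}$ in $y$. Using \eqref{eq:ode} for the last identity, we obtain
\[
\nabla\Theta=\frac{y-x^*}{\tau}\;,\qquad\nabla^2\Theta=\frac{\psi(A)}{\tau}\;,\qquad
\partial_\tau\Theta=\frac1{2\tau}\sum_i\psi(a_i)-\frac12|\nabla\Theta|^2\;.
\]
Consequently $(\frac12\Delta-\partial_\tau)e^{-\Theta}=e^{-\Theta}S/(2\tau)$. This drift is nonnegative and $0<e^{-\Theta}\le1$. It\^o's formula, with localization, therefore gives
\[
\E\,e^{-\Theta(\tau_0,B_{1-\tau_0})}=e^{-\Theta(1,0)}+\int_{\tau_0}^1\E\bigl[(e^{-\Theta}S)(\tau,B_{1-\tau})\bigr]\frac{d\tau}{2\tau}\;.
\]
The left side increases as $\tau_0\downarrow0$. Its limit is at most $\gamma_d(K)$, because $\Theta(\tau,y)\ge\dist(y,K)^2/(2\tau)$. Finally, $\Theta(1,0)\le\Psi(1,0)=\sum_if(z_i)$.
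\end{proof}

\subsection{From Prototypes to Half-Spaces}

Let $\W$ be a normalized codebook, let $g$ be independent of $Y$, and set
\[
t=\sqrt{48\log d}\;,\qquad\sigma=\frac td\;,\qquad\delta=\frac{t^4}{4d}\;,\qquad
R=\dist(Y+\sigma g,\W)^2-\sigma^2(|g|^2-d)\;.
\]
The point $Y+\sigma g$ is uniform modulo the period, so $\E R=D(\W)$.

For $v>0$ write $s=v^{2/d}$ and $P(v)=\Pr[R>s]$. Expanding the squared distances shows that $R>s$ exactly when $\ip{u_w}{g}<z_w$ for all $w$, where
\[
r_w=|w-Y|\;,\qquad u_w=\frac{w-Y}{r_w}\;,\qquad z_w=\frac{r_w^2+\sigma^2d-s}{2\sigma r_w}\;.
\]
Let $J=\{w:t/2\le z_w\le2t\}$. This set is finite, and we let $K_Y$ be the intersection of its half-spaces.

\begin{proposition}\label{prop:first}
Uniformly in $\W$ and in $v\in[d^{-3},d]$,
\begin{align}
P(v)&\ge\E\,\gamma_d(K_Y)-O(d^{-5})\;,\label{eq:trunc}\\
\E\,e^{-\sum_{w\in J}f(z_w)}&\ge e^{-v}-(1+o(1))\,\delta ve^{-v}-d^{-5}\;.\label{eq:jensen}
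\end{align}
Moreover,
\begin{equation}\label{eq:integral}
D(\W)-\Gamma(1+2/d)\ \ge\ \frac2d\int_{d^{-3}}^{d}\bigl(P(v)-e^{-v}\bigr)v^{2/d}\,\frac{dv}{v}-O(d^{-4})\;.
\end{equation}
\end{proposition}

\begin{proof}
Put $\kappa=s-t^2/d$ and $t'=t/\sqrt\kappa$. Both $s$ and $\kappa$ are $1+O(d^{-1}\log d)$. If $r_w=\sqrt\kappa\,e^x$, then $z_w=(d/t')\sinh x$. So $z_w\le z$ implies $r_w\le\sqrt\kappa\,e^{t'z_+/d}$, and for large $d$
\begin{equation}\label{eq:count}
\E\,\#\{w:z_w\le z\}\le\kappa^{d/2}e^{t'z_+}\le2v\,e^{t'z_+-t^2/2}\;.
\end{equation}
The same formula shows that $r_w=1+O(d^{-1}\log d)$ for $w\in J$. Write $Q(z_w)=\int_{z_w}^\infty\varphi$ and apply \eqref{eq:count} under the integral. This yields
\[
\E\sum_{w\notin J}Q(z_w)\le2ve^{-t^2/2}\Bigl[1+e^{t'^2/2}Q(t'-\tfrac t2)+e^{tt'/2}Q(\tfrac t2)+e^{t'^2/2}Q(2t-t')\Bigr]=O(ve^{-t^2/8})\;.
\]
Since $e^{-t^2/8}=d^{-6}$, a union bound gives \eqref{eq:trunc}.

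Let $c(s)=\E\sum_{w\in\W}Q(z_w)$ be the expected number of violated half-spaces. Averaging over $Y$ first gives, for every real $s$,
\[
c(s)=\E\bigl(s+\sigma^2(|g|^2-d)\bigr)_+^{d/2}\;.
\]
For $s$ in our range, put $b=t^2/(2ds)$. From $(1+x)_+\le e^x$ we get
\[
c(s)\le v\,\E\,e^{b(|g|^2-d)}=v\,e^{db^2+O(db^3)}=v\bigl(1+(1+o(1))\delta\bigr)\;.
\]
By \eqref{eq:fasym}, $f(z_w)\le(1+d^{-5})Q(z_w)$ on $J$. Now \eqref{eq:jensen} follows from $e^{-(1+\varepsilon)x}\ge e^{-x}-\varepsilon$ and Jensen's inequality.

Let $s_0$ and $s_1$ correspond to $v=d^{-3}$ and $v=d$. The same exponential moment bound gives
\[
\int_{-\infty}^{s_0}\Pr[R\le s]\,ds\le\int_{-\infty}^{s_0}c(s)\,ds=\frac{\E\bigl(s_0+\sigma^2(|g|^2-d)\bigr)_+^{d/2+1}}{d/2+1}=O(d^{-4})\;.
\]
Hence $\E R\ge s_0+\int_{s_0}^{s_1}\Pr[R>s]\,ds-O(d^{-4})$. On the other hand,
\[
\Gamma(1+2/d)=\int_0^\infty e^{-s^{d/2}}ds\le s_0+\int_{s_0}^{s_1}e^{-s^{d/2}}ds+e^{-d}\;.
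\]
Subtracting and substituting $s=v^{2/d}$ gives \eqref{eq:integral}.
\end{proof}

If we discard the remainder in \eqref{eq:duhamel}, the two propositions give
\begin{equation}\label{eq:crude}
P(v)-e^{-v}\ge-2\delta ve^{-v}-O(d^{-5})\qquad\text{for }v\in[d^{-3},d].
\end{equation}
This already shows $G_d=Z_d(1-O(d^{-2}\log^2d))$, but with too large a constant to reach $C_d$. By \eqref{eq:slack}, the remainder is governed by the angles between nearby prototypes. We determine these next.

\subsection{Density Matching Determines the Angles}

\begin{proposition}\label{prop:angles}
Consider a sequence of normalized codebooks with $d\to\infty$ for which $N(Y)\to v$ in $L^1$. Write $q_w=q(\ell_w(Y))$ and $u_w=(w-Y)/|w-Y|$. For every continuous, compactly supported $\chi:\R\to\R$,
\[
\sum_{w,w'}q_wq_{w'}\,\chi\bigl(\sqrt d\,\ip{u_w}{u_{w'}}\bigr)\ \longrightarrow\ v^2\int\chi\,d\gamma_1\qquad\text{in probability.}
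\]
\end{proposition}

\begin{proof}
We move a data point radially away from one prototype and use that the KDE stays flat.

\emph{Step 1: the moved points are almost uniform.}
Choose independently a uniform prototype $w^*$ from one period, a uniform unit vector $\theta$, and a level $\ell$ with density $q(\ell)e^\ell/v$. For fixed $\lambda\ge0$ put
\[
\sigma_\lambda^2=2\lambda d^{-3/2}\;,\qquad Y^\lambda=w^*+\bigl|e^{\ell/d}\theta+\sigma_\lambda g\bigr|\,\theta\;.
\]
Modulo the period, $Y^0$ has density $N/v$ relative to the uniform law. Given $Y^0$, the prototype $w^*$ is chosen in proportion to its weight.

The vector $Y^\lambda-w^*$ is rotation invariant and independent of $w^*$. Its length has the same law as $|Y^0+\sigma_\lambda g-w^*|$. So $Y^\lambda$ has the law of $Y^0+\sigma_\lambda g$, and its total variation distance from the uniform law tends to zero. It follows that, in probability, $N(Y^\lambda)\to v$ and the weight at $Y^\lambda$ outside the bulk tends to zero.

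\emph{Step 2: moving tilts the weights.}
Expanding the norm gives $Y^\lambda=Y^0+\hat\lambda\,\theta/\sqrt d$, where $\hat\lambda\to\lambda$ in probability. With $\xi_w=\sqrt d\,\ip{\theta}{Y^0-w}$,
\begin{equation}\label{eq:shift}
|Y^\lambda-w|^2=|Y^0-w|^2+\frac{2\hat\lambda\xi_w+\hat\lambda^2}{d}\;.
\end{equation}
Let $n_\lambda$ be the random measure on $\R$ that puts mass $q(\ell_w(Y^\lambda))$ at $\xi_w$ for each $w$. Suppose that $\xi_w$ is bounded and that $w$ lies in the bulk at $Y^0$ or at $Y^\lambda$. By \eqref{eq:shift}, its level changes by $\lambda\xi_w+\lambda^2/2+o(1)$. Prototypes in neither bulk have negligible weight at both points. Hence (K3) gives, for continuous, compactly supported $\chi$,
\begin{equation}\label{eq:tilt}
\int\chi\,dn_\lambda-\int\chi(\xi)\,e^{-\lambda\xi-\lambda^2/2}\,dn_0(\xi)\ \longrightarrow\ 0\qquad\text{in probability.}
\end{equation}

\emph{Step 3: $n_\lambda$ is tight for $\lambda>0$.}
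Fix $b\ge10\lambda$ and consider $w$ in the bulk at $Y^\lambda$. Put $\mu=0$ if $\xi_w>b$, and $\mu=2\lambda$ if $\xi_w<-b$. By \eqref{eq:shift}, with probability tending to one, all these $w$ satisfy $\ell_w(Y^\lambda)\ge\ell_w(Y^\mu)+\lambda b/2$. Since $q$ is decreasing,
\[
n_\lambda(|\xi|>b)\le\sum_{\mu\in\{0,2\lambda\}}\sum_wq\bigl(\ell_w(Y^\mu)+\lambda b/2\bigr)+o(1)
\]
in probability. At a uniform point, each inner sum has mean $ve^{-\lambda b/2}$ by (K1). Step 1 and Markov's inequality give
\[
\lim_{b\to\infty}\limsup_{d\to\infty}\Pr\bigl[n_\lambda(|\xi|>b)>\varepsilon\bigr]=0\qquad\text{for every }\varepsilon>0.
\]

\emph{Step 4: identifying the limit.}
The total mass of $n_0$ tends to $v$. So every subsequence has a further subsequence along which $n_0$ converges in law, in the vague topology, to a random finite measure $n$. Apply \eqref{eq:tilt} to cutoffs $\chi$ increasing to $1$, and use Step 3 and $n_\lambda(\R)\to v$. Almost surely,
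\[
\int e^{-\lambda\xi}\,dn(\xi)=ve^{\lambda^2/2}\qquad\text{for all rational }\lambda>0.
\]
Uniqueness of the two-sided Laplace transform gives $n=v\gamma_1$. Thus $\int\chi\,dn_0\to v\int\chi\,d\gamma_1$ in probability.

At $Y^0$ we have $\xi_w=|Y^0-w|\sqrt d\,\ip{u_{w^*}}{u_w}$, and $|Y^0-w|=1+o(1)$ in the bulk. Using the joint law of $Y^0$ and $w^*$ from Step 1, we conclude that
\[
\E\sum_{w'}q_{w'}\min\Bigl\{1,\Bigl|\sum_wq_w\,\chi\bigl(\sqrt d\,\ip{u_{w'}}{u_w}\bigr)-v\int\chi\,d\gamma_1\Bigr|\Bigr\}\longrightarrow0\;.
\]
The absolute value is at most $\|\chi\|_\infty(N(Y)+v)$, and $N(Y)\to v$. The claim follows.
\end{proof}

\subsection{Optimality of Sampling}

We apply Proposition~\ref{prop:sidak} to $K_Y$, with the Brownian motion independent of $Y$.

\begin{proposition}\label{prop:gain}
Fix $v>0$ and $\tau\in(0,1)$, and let $T=t\sqrt\tau$ in \eqref{eq:kde}. Suppose a sequence of normalized codebooks satisfies $\limsup P(v)\le e^{-v}$. Then $N(Y)\to v$ in $L^1$, and
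\[
\liminf\ \frac{d}{t^4}\,\E\bigl[(e^{-\Theta}S)(\tau,B_{1-\tau})\bigr]\ \ge\ \tau^2v^2e^{-v}\;.
\]
\end{proposition}

\begin{proof}
Write $B=B_{1-\tau}$ and $Y'=Y+\sigma B$, which is again uniform modulo the period. Abbreviate
\[
q_w=q(\ell_w(Y')),\quad N=N(Y'),\quad\Psi=\Psi(\tau,B),\quad\Theta=\Theta(\tau,B),\quad\zeta_w=\frac{z_w-\ip{u_w}{B}}{\sqrt\tau}\;.
\]

\emph{Step 1: $\Psi$ is approximately a partial sum of the KDE.}
By \eqref{eq:count}, $\E|J|\le d^{100}$ for large $d$. With probability tending to one, we therefore have $|\ip{u_w}{B}|\le\log d$ for all $w\in J$, and also $\bigl||B|^2-(1-\tau)d\bigr|\le d^{0.6}$. On this event, every $w\in J$ satisfies $|Y'-w|=1+O(d^{-1}\log^{3/2}d)$ and
\[
\zeta_w=\frac{|Y'-w|^2-s+\sigma^2(d-|B|^2)}{2\sigma r_w\sqrt\tau}=\zeta(\ell_w(Y'))+O(d^{-1/3})\;.
\]
By \eqref{eq:campbell}, the expected number of prototypes with $\zeta(\ell_w(Y'))\le T/4$ is $ve^{-T^2/4}\to0$. So we may assume $T/5\le\zeta_w=O(\log d)$ on $J$. Then \eqref{eq:fasym} gives, with probability tending to one,
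\begin{equation}\label{eq:sandwich}
0\le\Theta\le\Psi=(1+o(1))\sum_{w\in J}q_w\le(1+o(1))N\;.
\end{equation}

\emph{Step 2: the KDE is flat.}
Let $M=\min(\Theta,N)$, so that $\E M\le v$. By \eqref{eq:sandwich}, \eqref{eq:sub} and \eqref{eq:trunc},
\[
\E\,e^{-M}\le\E\,e^{-\Theta}+o(1)\le P(v)+o(1)\le e^{-v}+o(1)\;.
\]
Hence $\E[e^{-M}-e^{-v}+e^{-v}(M-v)]\le o(1)$. The integrand is nonnegative, and it is bounded away from zero when $M$ is bounded away from $v$. So $M\to v$ in probability. As $N\ge M$ and $\E N=v$, we get $N\to v$ in $L^1$, which is the first claim. By \eqref{eq:sandwich}, the quantities $\Theta$, $\Psi$ and $\sum_{w\in J}q_w$ also tend to $v$ in probability.

\emph{Step 3: passing to the minimizer changes few weights.}
Put $\zeta_w^*=(z_w-\ip{u_w}{x^*})/\sqrt\tau$. Since $\nabla\Psi(\tau,x^*)=(B-x^*)/\tau$,
\[
\Psi-\Theta=\frac{|B-x^*|^2}{2\tau}+\sum_{w\in J}\Bigl[f(\zeta_w)-f(\zeta_w^*)-f'(\zeta_w^*)(\zeta_w-\zeta_w^*)\Bigr].
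\]
Each bracket is the integral of $f''(y)\,|y-\zeta_w|$ over the interval between $\zeta_w$ and $\zeta_w^*$, and is therefore nonnegative.

Choose $\varepsilon_d\to0$ so slowly that $(\Psi-\Theta)/\varepsilon_d^2\to0$ in probability. For $w\in J$ in the bulk at $Y'$ and $|y-\zeta_w|\le\varepsilon_d/T$, \eqref{eq:fasym} gives $f''(y)=(1+o(1))T^2q_w$. If such a $w$ has $|\zeta_w^*-\zeta_w|>\varepsilon_d/T$, its bracket is at least $\varepsilon_d^2q_w/3$. These prototypes thus have vanishing total weight. Let $I$ consist of the other bulk prototypes in $J$. In probability,
\begin{equation}\label{eq:good}
\sum_{w\notin I}q_w\to0\;,\qquad a_w=(1+o(1))\,T^2q_w\quad\text{uniformly for }w\in I.
\end{equation}

\emph{Step 4: bounding $S$.}
Bulk weights are at most $e^{-T^2/4}$ for large $d$. So $\alpha^2=\sum_{w\in I}a_w^2\to0$ in probability.

For $w,w'\in J$, their distances to $Y$ and to $Y'$ are all $1+O(d^{-1}\log^{3/2}d)$. By the law of cosines, the cosines of the angles they form at $Y$ and at $Y'$ differ by $o(d^{-1/2})$. Apply Proposition~\ref{prop:angles} at $Y'$ with a compactly supported $\chi$ such that $0\le\chi(\xi)\le\xi^2$. Diagonal terms vanish for large $d$, and by \eqref{eq:good} pairs not contained in $I$ are negligible. Letting $\chi$ increase to $\xi^2$ gives, in probability,
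\[
\beta^2=\sum_{w\ne w'\in I}a_wa_{w'}\ip{u_w}{u_{w'}}^2\ \ge\ (1-o(1))\,\frac{T^4v^2}{d}\;.
\]
The right side of \eqref{eq:slack} increases with $\beta$, so $S\ge(1-o(1))T^4v^2/d$ in probability. Since $\Theta\to v$ and $S\ge0$, Fatou's lemma completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
As $d\to\infty$,
\[
1-o\Bigl(\frac{\log^2d}{d^2}\Bigr)\ \le\ \frac{G_d}{Z_d}\ \le\ 1\;.
\]
Equivalently, $(Z_d/G_d)^{d/2}=1+o(d^{-1}\log^2d)$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:classical}. For the lower bound, take any sequence of normalized codebooks. We claim that, for each fixed $v>0$,
\begin{equation}\label{eq:pointwise}
\liminf\frac{P(v)-e^{-v}}{\delta}\ \ge\ (v^2-v)\,e^{-v}\;.
\end{equation}
Pass to a subsequence that attains the lower limit. If it is $+\infty$, there is nothing to prove. Otherwise $\limsup P(v)\le e^{-v}$ along the subsequence, and Proposition~\ref{prop:gain} applies for every $\tau\in(0,1)$. By Fatou's lemma, the expected remainder in \eqref{eq:duhamel} is at least
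\[
(1-o(1))\,\frac{t^4}{d}\,v^2e^{-v}\int_0^1\frac{\tau^2}{2\tau}\,d\tau=(1-o(1))\,\delta v^2e^{-v}\;.
\]
Combining this with \eqref{eq:trunc} and \eqref{eq:jensen} proves \eqref{eq:pointwise}.

Now multiply \eqref{eq:integral} by $d/(2\delta)$. Adding $O(d^{-5})$ to $P(v)$ changes the result by $o(1)$. After this addition, \eqref{eq:crude} bounds the integrand below by $-3e^{-v}$. Fatou's lemma applies again and gives
\[
\liminf\frac{d}{2\delta}\bigl(D(\W)-\Gamma(1+2/d)\bigr)\ \ge\ \int_0^\infty(v-1)e^{-v}\,dv=0\;.
\]
The sequence was arbitrary and $\delta/d=576\,d^{-2}\log^2d$, so \eqref{eq:reduction} finishes the proof.
\end{proof}

By \eqref{eq:zador} and \eqref{eq:random}, the theorem applies to every continuous positive density on a cube. In the limit of large $k$, sampling $(1+o(d^{-1}\log^2d))k$ data points gives an expected error no larger than that of the best $k$ arbitrary prototypes.

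\begin{corollary}\label{cor:cs}
The Conway--Sloane conjecture holds in all sufficiently large dimensions. More precisely,
\[
\frac{G_d}{C_d}=1+(2+o(1))\,\frac{\log^2d}{d^2}\;.
\]
\end{corollary}

\begin{proof}
The vertex cone of the regular simplex is generated by $d$ vectors with Gram matrix $\mathrm{Id}+\mathbf 1\mathbf 1^\top$, whose determinant is $d+1$. The Gaussian measure of this cone is
\[
\omega_d=\frac{\sqrt{d+1}}{(2\pi)^{d/2}}\int_{\R_+^d}e^{-|x|^2/2-(\mathbf 1^\top x)^2/2}\,dx=\frac{\sqrt{d+1}}{d!\,\Omega_d}\;\E\bigl(1+|U|^2\bigr)^{-d/2}.
\]
Here $U$ is uniform on $\{x\in\R_+^d:\mathbf 1^\top x=1\}$, and we have integrated over $\mathbf 1^\top x$. The Dirichlet moments are
\[
\E|U|^2=\frac2{d+1}\;,\qquad\E|U|^4=\frac{4(d+5)}{(d+1)(d+2)(d+3)}\;.
\]
So $d|U|^2/2$ has mean $1+O(1/d)$ and variance $O(1/d)$. The function $x\mapsto(1+2x/d)^{-d/2}$ has second derivative between $0$ and $3$ on $[0,\infty)$. Hence $\E(1+|U|^2)^{-d/2}=e^{-1}+O(1/d)$, and \eqref{eq:cs} becomes
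\[
\log\frac{C_d}{Z_d}=\log\Bigl(1-\frac{2(H_{d+2}-1)}{d+1}\Bigr)+\frac2d(\log d-1)-\log\Gamma(1+2/d)+O(d^{-2})\;.
\]
Insert $H_{d+2}=\log d+\gamma+O(1/d)$ and $\log\Gamma(1+2/d)=-2\gamma/d+O(d^{-2})$. The first-order terms cancel, leaving
\[
\log\frac{C_d}{Z_d}=-\frac{2\log^2d}{d^2}+O\Bigl(\frac{\log d}{d^2}\Bigr).
\]
Now apply Theorem~\ref{thm:main}.
\end{proof}

The same propositions show that a good distance-based codebook must match the density.

\begin{corollary}\label{cor:flat}
Fix $\tau\in(0,1)$, and take $v=1$ and $T=t\sqrt\tau$ in \eqref{eq:kde}. If normalized codebooks satisfy $D(\W)\le\Gamma(1+2/d)+o(1/d)$, then $\E|N(Y)-1|\to0$.
\end{corollary}

\begin{proof}
Suppose $P(1)\ge e^{-1}+2\varepsilon$ along a subsequence. As $P$ is nonincreasing, $P(v)-e^{-v}\ge\varepsilon$ on a fixed interval to the left of $1$. Then \eqref{eq:integral} and \eqref{eq:crude} give $D(\W)-\Gamma(1+2/d)\ge c/d$ for some $c>0$, a contradiction. So $\limsup P(1)\le e^{-1}$, and Proposition~\ref{prop:gain} applies.
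\end{proof}

\subsection{Data on the Unit Sphere}

For a normalized kernel, the features lie on a unit sphere and the dissimilarity used in \cite{gmb} is $1-\ip xw$. When the features are uniformly distributed, we can treat every rate. Let $X$ be uniform on $\mathbb S^d\subset\R^{d+1}$, and let $\mu(h)=\Pr[\ip Xw\ge h]$ for a unit vector $w$.

\begin{theorem}\label{thm:sphere}
For every $\varepsilon>0$ there is an $n_0$ such that, for all $d,k\ge n_0$, all $\W\subset\mathbb S^d$ with $|\W|=k$, and all $h$,
\[
\Pr\Bigl[\max_{w\in\W}\ip Xw<h\Bigr]\ \ge\ e^{-k\mu(h)}-\varepsilon\;.
\]
\end{theorem}

For $k$ independent uniform prototypes, the left side has expectation $(1-\mu(h))^k\le e^{-k\mu(h)}$. So no codebook beats random data points by more than $\varepsilon$ at any error threshold. In particular, $k$ congruent caps of total measure one cover at most $1-1/e+o(1)$ of the sphere, without the symmetry and growth assumptions of \cite{hk}.

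\begin{proof}
We may assume that $h<1$ and $v:=k\mu(h)\le\log(1/\varepsilon)$. In this proof $t$ and $b$ are large constants, and limits are taken as $\min(d,k)\to\infty$. Since $\mu(h)\to0$, we have $h\sqrt d\to\infty$, and hence $\Lambda:=dh^2/(1-h^2)\to\infty$.

The variable $\ip Xw$ has density $\rho(y)\propto(1-y^2)^{d/2-1}$. Integration by parts gives
\[
\mu(h)=\frac{h\rho(h)}{\Lambda}-\int_h^1\frac{1-y^2}{d\,y^2}\,\rho(y)\,dy\;,
\]
so that $\Lambda\le-h\mu'(h)/\mu(h)\le\Lambda+1$. This holds at every $h\in(0,1)$, and $\Lambda$ increases with $h$. Therefore
\begin{equation}\label{eq:hazard}
\mu(he^x)\le\mu(h)e^{-\Lambda x}\;,\qquad\mu(he^{-x})\le\mu(h)e^{(\Lambda+1)x}\qquad(x\ge0).
\end{equation}

Put $\eta=t^2/\Lambda$, $\sigma^2=\eta/d$ and $a^2=1+\sigma^2(d-b\sqrt d)$. Realize $X$ as $(Y+\sigma g)/\sqrt{1+\sigma^2|g|^2}$, where $Y$ is uniform on $\mathbb S^d$ and $g$ is standard Gaussian in $Y^\perp$. Then $X$ is uniform and independent of $|g|$. Consider the events
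\[
E_w=\bigl\{\ip Yw+\sigma\ip gw\ge ha\bigr\}.
\]
If $|g|^2\ge d-b\sqrt d$, then $\ip Xw\ge h$ implies $E_w$. This condition on $g$ fails with probability at most $2/b^2$. Conditioning on $|g|$ and using \eqref{eq:hazard} gives
\[
\Pr[E_w]\le\mu(h)\,\E\exp\Bigl(\frac{t^2}{d}\bigl(|g|^2-d+b\sqrt d\bigr)_+\Bigr)=(1+o(1))\mu(h)\;.
\]

Given $Y$, the event $E_w$ is a half-space in $Y^\perp$ with threshold $z_w=(ha-y)/(\sigma\sqrt{1-y^2})$, where $y=\ip Yw$. Let $y_1=he^{\eta/4}$. Our parameters satisfy
\[
1-y_1^2=(1-h^2)\bigl(1-O(t^2/d)\bigr),\qquad ha-y_1=\bigl(\tfrac14+o(1)\bigr)h\eta\;,\qquad\sigma\sqrt{1-h^2}=\frac{h\eta}{t}\;.
\]
The function $y\mapsto y+\frac t8\sigma\sqrt{1-y^2}$ is thus at most $ha$ at $y_1$. Its derivative on $(-1,y_1]$ is at least $1-O(t^2/d)>0$. Hence $z_w\ge t/8$ whenever $y\le y_1$. By \eqref{eq:hazard}, the probability that $\ip Yw>y_1$ for some $w$ is at most $ve^{-t^2/4}$.

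By \eqref{eq:fasym}, $f\le(1+\varepsilon_t)Q$ on $[t/8,\infty)$, where $\varepsilon_t\to0$ as $t\to\infty$. Applying \eqref{eq:duhamel} given $Y$, and then Jensen's inequality, yields
\[
\Pr\Bigl[\max_w\ip Xw<h\Bigr]\ge e^{-(1+\varepsilon_t)(v+o(1))}-ve^{-t^2/4}-\frac2{b^2}\;.
\]
It remains to choose $t$ and $b$ large in terms of $\varepsilon$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof explains why the two kinds of VQ meet. After a small perturbation of a data point, many prototypes each have a small chance of being close to it. Proposition~\ref{prop:sidak} says that these events cannot be made to avoid one another appreciably better than independent events do. The probability that all prototypes are far is then at least about $e^{-N}$, where $N$ is a KDE of the codebook. For uniform data, convexity makes a flat KDE the best case, and independent sampling attains the resulting bound.

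This bears on the balance between centrality and diversity studied in \cite{gmb}. In our setting, once the prototypes have the right density, spacing them apart saves only a vanishing fraction of the codebook. Allowing prototypes that are not data points saves equally little.

The comparison with Conway and Sloane has a geometric reading. Seen from a point of a regular simplex, the angles between vertices are nearly rigid. By Proposition~\ref{prop:angles}, the cosines in an actual near-optimal codebook fluctuate on the scale $d^{-1/2}$, as they do for random directions. These fluctuations produce the remainder that lifts our bound above $C_d$.

The results have limits. We obtain no explicit dimension from which Corollary~\ref{cor:cs} holds, and we do not settle the conjecture in low dimensions. The theorems concern data drawn from a density, so they give no guarantee for an arbitrary finite data set or for the minimizers of a particular quadratic binary objective. We also do not know the true order of $1-G_d/Z_d$. It may decay faster than every power of $d$.

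\section{Conclusion}
\label{sec:conclusion}

We determined Zador's constant for squared error up to a relative error $o(d^{-2}\log^2d)$, and deduced the Conway--Sloane conjecture in all sufficiently large dimensions. Prototypes sampled from the right density are asymptotically as efficient as an optimal quantizer, and nearly optimal quantizers for uniform data must match its density. On the uniform sphere, sampling is asymptotically optimal at every rate. In these settings, the link between distance-based and density-based VQ holds for the quantization error itself.

\end{document}
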